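# Do PINNs need more width as the PDE order grows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Park and Kang proved that gradient flow trains a two-layer physics-informed neural network (PINN) with ReLU$^p$ activation once the width exceeds a bound that is superexponential in the PDE order $k$. They obtained a smaller bound after splitting the PDE into a first-order system. This paper asks what happens when the width stays fixed and the order tends to infinity. We show that one width suffices for all orders $k$ and all powers $p\ge k+1$, over a class of linear operators that contains the uniformly elliptic ones. For large $p$, this width is polynomial in the number and inverse separation of the collocation points. The proof works outside the kernel regime. In addition, we exhibit problems on which the finest variable splitting, at any fixed width, fails to reach zero loss with probability tending to one as $k\to\infty$. On these problems the required width is bounded for the plain PINN and unbounded for the split one.

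## 1 Introduction

A PINN solves a partial differential equation (PDE) by minimizing its residual at finitely many points [1]. Equations of high order are regarded as hard for this method. Song, Park and Kang [2] studied the difficulty for two-layer networks with activation $(\cdot)_+^p$. For a linear PDE of order $k<p$ in dimension $d$, they showed that gradient flow (GF) converges with probability $1-\delta$ if the width satisfies

$$m>C\binom{d+k}{d}^{14}p^{7k+4}\,2^{6p}\Big(\log\frac{md}{\delta}\Big)^{4p}.\tag{1}$$

From this bound and its analogue for systems, they argued that order and power obstruct convergence, and that a first-order reformulation is the best remedy. They also noted that their conditions are only sufficient.

We test this picture directly. *Fix the collocation points and the width, and let the order tend to infinity. Which of the two formulations still trains?*

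The plain PINN does. We keep the network, initialization, loss and flow of [2], and we prove exponential convergence at a width that depends on neither $k$ nor $p$. The split formulation need not train. Its auxiliary networks have ever more outputs, and we show that this can switch off their neurons wherever the source term is nonzero.

### 1.1 Related Work

**Convergence of Wide PINNs** Following Du et al. [3], Luo and Yang [4] and Gao et al. [5] treated second-order equations by keeping a Gram matrix near its infinite-width limit. Xu et al. [6] improved the width and the step size. General linear operators appear in [2] and in Zhao and Luo [7]. Lyu [8] covers constraints of any fixed order for smooth activations and bounded initialization, with a width expressed through feature bounds and the least Gram eigenvalue. Zeng and Gu [9] remove the dependence on the sample size for approximate minimization of the Poisson loss. To our knowledge, no previous width guarantee is uniform in the order.

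**Lengths of Trajectories** The criteria of [10, 11] prove convergence by trapping the flow in a ball on which a gradient inequality holds. We instead compare two estimates for the length of a trajectory that may travel far. We use the known Euler identities for homogeneous networks [12] and the known slowness of small weights when the degree exceeds two [13].

**Variable Splitting and Failures of Training** We analyze the splitting in the form given in [2]. Failures of ReLU training with other causes are proved in [14, 15]. Our proof borrows the observation that a long chain of narrow layers contains a dead one [16], and the length argument of Łojasiewicz [17].

### 1.2 Main Contributions

- We prove that a single width gives exponential convergence for all orders and powers (Theorem 3.2).
- For large powers we give an explicit polynomial width, which involves no Gram eigenvalue (Theorem 3.1).
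- We prove that the finest splitting can fail at every fixed width, on problems that the plain PINN trains at one width (Theorem 4.1 and Corollary 4.2).

## 2 Mathematical Setup

**Linear PDEs of Arbitrary Order** Let $x_1,\dots,x_{n_o}\in\mathbb R^d$ be the interior collocation points, followed by $n_b$ boundary points, and put $n=n_o+n_b$. We write $y=(x,\frac12)$ and assume $|y_i|\le1$. The point $x_i$ carries a condition $\mathcal N_i[u](x_i)=f_i$, which is the PDE or a boundary condition. Here

$$\mathcal N_i=\sum_{|\alpha|\le k_i}a_{i,\alpha}\partial^\alpha,\qquad P_{i,l}(\zeta)=\sum_{|\alpha|=k_i-l}a_{i,\alpha}\zeta^\alpha,\qquad k_i\le k .$$

Thus $P_{i,0}$ is the principal symbol. The weight $\nu_i$ is $1/n_o$ in the interior and $\nu/n_b$ on the boundary.

Comparing different orders requires a common normalization. Fix $K\ge2$ and $0<h\le1$.

**Assumption 2.1.** *There is a unit vector $\omega$ such that the following hold for all $i$ and $0\le l\le k_i$.*

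*(a) $|\omega\cdot(x_i-x_j)|\ge h$ for $j\ne i$.*

*(b) $\|\nabla^jP_{i,l}(\zeta)\|\le K^{l+j}(k_i+1)^j|P_{i,0}(\zeta)|$ for $|\zeta-\omega|\le1/K$ and $j=0,1,2$.*

*(c) $|P_{i,0}(\omega)|\ge K^{-k_i-1}$, and $|P_{i,l}|\le K^{k_i+1}$ on the unit sphere. Moreover $|f_i|\le K^{k_i+1}k_i!$ and $K^{-1}\le\nu\le K$.*

Condition (b) asks for one uniformly noncharacteristic direction. For fixed distinct points and bounded data, a single pair $(K,h)$ serves all orders in each of the following families, with Dirichlet, Neumann or Robin conditions (Appendix B):

- uniformly elliptic operators with bounded lower-order symbols, such as $\Delta^{k/2}$;
- the evolution operators $\partial_t\pm\Delta_x^{k/2}$ and $\partial_t\pm\partial_x^k$;
- the operators $\partial_1^k+\dots+\partial_d^k$.

**Physics-Informed Neural Networks** For an integer $p\ge k+1$, the network, residuals and loss are

$$\phi(x)=\frac1{\sqrt m}\sum_{r=1}^mv_r(w_r\cdot y)_+^p,\qquad s_i=\sqrt{\nu_i}\big(\mathcal N_i[\phi](x_i)-f_i\big),\qquad\mathcal L=\tfrac12|s|^2 .$$

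**Gradient Flow** The weights start independently, with $w_r\sim N(0,I_{d+1})$ and $v_r$ uniform on $\{\pm1\}$. Both layers $\theta=(w,v)$ follow $\dot\theta=-\nabla\mathcal L$.

The loss may contain the first power $(w_r\cdot y_i)_+$. At its kink we allow any slope $\chi_{r,i}(t)\in[0,1]$, and a GF is any locally absolutely continuous solution. Since $\dot w_r\cdot y_i=0$ almost everywhere on $\{t:w_r\cdot y_i=0\}$, the chain rule holds and

$$\dot{\mathcal L}=-|\dot\theta|^2\quad\text{a.e.},\qquad|\theta(t)-\theta(0)|\le\sqrt{t\,\mathcal L(0)}.\tag{2}$$

Solutions exist locally [18], and globally by (2). Our statements hold for every solution.

## 3 Order-Independent Convergence of PINNs

We begin with large powers, which are forced by large orders. Both theorems of this section are proved in Appendix C.

**Theorem 3.1** (Large Powers)**.** *There is $C=C(d,K)$ with the following property. Let Assumption 2.1 hold, let $p\ge k+1$ and $0<\delta<1$, and suppose that*

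$$\min\{m,p\}\ge C\Big(\frac{n^2}{h}\Big)^{4d+10}\log^2\frac2\delta.\tag{3}$$

*Then, with probability at least $1-\delta$,*

$$\mathcal L(t)\le\exp(-e^pt)\,\mathcal L(0)\qquad\text{for all }t\ge0 .$$

Only finitely many powers are left, and the usual kernel argument handles them.

**Theorem 3.2** (All Orders)**.** *There are $m_0$ and $\lambda>0$, depending only on $d,K,n,h,\delta$, with the following property. For every order $k$, every problem satisfying Assumption 2.1, every $p\ge k+1$ and every $m\ge m_0$, with probability at least $1-\delta$,*

$$\mathcal L(t)\le e^{-\lambda t}\mathcal L(0)\qquad\text{for all }t\ge0 .$$

**Effect of Order and Power** The growth of (1) in $k$ and $p$ is not needed for convergence. The width still depends on the dimension, but its bound does not worsen with the order. This is consistent with [2], whose conclusion has a particular rate, the least eigenvalue of the limiting Gram matrix. We do not claim that rate.

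**The Flow Is Not Lazy** Fix $m$ and let $p\to\infty$. The quantity $|w_r|^2-pv_r^2$ is conserved and $w$ stays bounded by (12), so $|v_r|\to1$ uniformly in time. Suppose that the largest initial pre-activation at some Dirichlet point exceeds one. Its $p$th power dominates all other terms of that residual. The residual can therefore vanish only after some pre-activation has moved a distance bounded below independently of $p$. Features then change by exponential factors.

**Why the Flow Converges** Each residual has a ball of weights on which, after normalization, its feature dominates all the others. We cut this ball into shells according to the size of the feature. Because $p$ is large, the shells respond to the accumulated residual one after another. When a shell responds, a pair of its neurons with opposite output signs cannot both slow down, so one of them travels a fixed distance.

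These movements happen at different times, so their lengths add. Using up $J$ shells costs a length of order $\sqrt{Jm}$. Homogeneity, however, bounds the whole length by about $\sqrt m$. For large $J$ the last shell therefore stays in place, and its neurons keep the gradient large.

## 4 Order Reduction at Fixed Width

### 4.1 Variable Splitting

Let $d\ge2$, and consider

$$\partial_1^ku+\dots+\partial_d^ku=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\tag{4}$$

with data and distinct collocation points that do not depend on $k$. Let $I_\ell$ be the set of multi-indices of size $\ell$, and let $e_1,\dots,e_d$ be those of size one.

The finest splitting of [2] uses networks $\phi_\ell:\mathbb R^d\to\mathbb R^{I_\ell}$ for $0\le\ell<k$. With the power $p=2$ recommended there,

$$\phi_\ell(x)=\frac1{\sqrt m}\sum_{r=1}^mv_{\ell,r}(w_{\ell,r}\cdot y)_+^2 .$$

The hidden weights are independent standard Gaussians, and the entries of the $v_{\ell,r}$ are independent signs. The loss is given by

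$$\begin{aligned}2\mathcal L^{VS}={}&\frac1{n_o}\sum_{i\le n_o}\Big(\sum_{\beta=1}^d\partial_\beta(\phi_{k-1})_{(k-1)e_\beta}-f\Big)^2(x_i)+\frac\nu{n_b}\sum_{i>n_o}(\phi_0-g)^2(x_i)\\&+\frac1{n_o}\sum_{i\le n_o}\sum_{\ell=1}^{k-1}\sum_{\alpha\in I_{\ell-1}}\sum_{\beta=1}^d\big(\partial_\beta(\phi_{\ell-1})_\alpha-(\phi_\ell)_{\alpha+e_\beta}\big)^2(x_i).\end{aligned}$$

### 4.2 Analysis

**Theorem 4.1** (Failure of the Finest Splitting)**.** *Suppose that the interior collocation points satisfy $|x_i|\le1/5$, and that $f$ vanishes at the vertices of their convex hull. Fix any width $m$. With probability tending to one as $k\to\infty$,*

$$\mathcal L^{VS}(t)\ge\frac1{2n_o}\sum_{i\le n_o}f(x_i)^2\qquad\text{for all }t\ge0 .$$

On a rectangular grid, the condition on $f$ concerns only the corners. The proof is in Appendix C.3. Since (4) satisfies Assumption 2.1 uniformly in $k$, Theorem 3.2 gives the following comparison.

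**Corollary 4.2.** *In the setting of Theorem 4.1, let $f$ be nonzero at some interior collocation point, and fix $m\ge m_0$. For every $k$, the plain PINN converges to zero loss with probability at least $1-\delta$. For the finest splitting, this probability tends to zero as $k\to\infty$.*

**A Failure of Optimization** The split loss has minimum zero as soon as $m\ge2n$. Indeed, a quadratic spline in $\omega\cdot x$ with two knots per point can take arbitrary values and slopes at the points. Let $\phi_0$ fit $g$ with zero interior slopes. Let $\phi_{k-1}$ have zero values and the slopes required by $f$, and set the other networks to zero.

**Cause of the Failure** The number $|I_\ell|$ of outputs grows like $\ell^{d-1}$. The output vectors of different neurons become long and almost orthogonal, so their contributions cannot cancel. The matching terms are then reduced by switching neurons off. This happens before the source term has any appreciable effect.

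## 5 Conclusion

Under Assumption 2.1, the width that GF needs to train a PINN stays bounded as the order grows. The finest variable splitting can destroy this property, which reverses the ranking suggested by the sufficient conditions in [2].

The results are asymptotic, and we report no experiments. The threshold (3) is large, $m_0$ is not explicit, and Theorem 4.1 gives no rate in $k$. Splitting may well help at the small orders tested in [2]. We also treat only the training loss, with one condition per point, in continuous time. The unsplit loss becomes very stiff as $k$ grows, so the order may still be costly through the step size of gradient descent.

## A Mathematical Notations

The norm $|\cdot|$ is Euclidean and $\|\cdot\|$ is the operator norm. Until the end of Appendix C.1, the positive constants $c,C$ depend only on $d$ and $K$.

For $w\in\mathbb R^{d+1}$, let $\bar w$ denote its first $d$ coordinates. Put $q_i=p-k_i\ge1$, $b_i=\sqrt{\nu_i}f_i$ and

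$$\psi_i(w)=\sum_{l=0}^{k_i}\psi_{i,l}(w),\qquad\psi_{i,l}(w)=\sqrt{\nu_i}\,\frac{p!}{(q_i+l)!}\,P_{i,l}(\bar w)\,(w\cdot y_i)_+^{q_i+l}.$$

Then $s_i=m^{-1/2}\sum_rv_r\psi_i(w_r)-b_i$. Each $\psi_i$ is positively homogeneous of degree $p$, and $w\cdot\nabla\psi_i=p\psi_i$ for every choice of slope at the kink.

We set

$$\eta=\frac{h^2}{1000Kn^4},\qquad M=\min\{m,p\}.$$

Since $n\le\eta^{-1/4}$, condition (3) implies

$$\frac{M}{\log^2M}\ge C'\,n\,\eta^{-2d-4}\log\frac2\delta,\tag{5}$$

where $C'$ is as large as we wish. In particular $\eta p\ge\sqrt p$, so $e^{\eta p}$ exceeds any fixed polynomial in $p,n,1/\eta$. We use this without comment.

## B Calculations

**The examples of Section 2.** Suppose that $\Lambda^{-1}\le|P_0|\le\Lambda$ and $|P_l|\le\Lambda^l$ for $l\ge1$ on the unit sphere. Kellogg's inequality [19] states that $\sup|\nabla Q|\le(\deg Q)\sup|Q|$ on that sphere for homogeneous polynomials $Q$. It gives

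$$\|\nabla^jP_l(\zeta)\|\le2^{l+j}\Lambda^{l+2}k^j|P_0(\zeta)|\qquad(|\zeta|\ge\tfrac12).$$

So (b) holds for every $\omega$ with $K=2\Lambda^3$.

Direct differentiation gives (b) and (c) for the evolution operators when $\omega$ has a nonzero spatial part. It does so for $\sum_j\partial_j^k$ when $\omega$ has positive coordinates. Neumann and Robin conditions require that $\omega$ is not tangent at a boundary collocation point. This requirement and (a) exclude only finitely many hyperplanes.

**A ball for each residual.**

**Lemma B.1.** *Assume (5). There are $A=A(K)\ge K$ and points $c_i$ with $1\le|c_i|\le A$ such that the following hold, with $a_i=|\psi_i(c_i)|$ and $B_i=\{|w-c_i|\le\eta/A\}$.*

*(i) On $B_i$, the function $\psi_i$ is a polynomial without zeros, and $\|\nabla^j\psi_i\|\le(Ap)^j|\psi_i|$ for $j=1,2$.*

*(ii) On $B_i$, we have $|\psi_j|+|\nabla\psi_j|\le e^{-10\eta p}a_j$ for $j\ne i$.*

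*(iii) $e^{2p}\le a_i\le p^{2p}$ and $|b_i|\le e^{-3p}a_i$. Moreover $|\psi_i(w)|\le a_i|w|^p$ for all $w$.*

*Proof.* Let $\kappa_i=q_i/p\in(0,1]$. Choose $\mu\in[1,2]$ so that the numbers $u_i=\mu\,\omega\cdot x_i-\kappa_i\in[-3,2]$ are $h/n^2$-separated. This is possible because each of the fewer than $n^2/2$ pairs excludes an interval of length at most $2/n^2$. Define

$$R_i=K^2e^{8+u_i},\qquad c_i=R_i(\mu\omega,\ 2\eta-2u_i).$$

For $w\in B_i$, put $\zeta=\bar w/(\mu R_i)$ and $\sigma_j=w\cdot y_j/R_i$. These are $1$-Lipschitz linear functions of $w$, and

$$|\zeta-\omega|\le\eta/A,\qquad0\le\sigma_j-(\kappa_j+u_j-u_i)\le2\eta .$$

By (b), the ratio $P_{j,0}(\zeta)/P_{j,0}(\omega)$ lies in $[e^{-\eta p},e^{\eta p}]$. Also,

$$\psi_{j,l}(w)=\sqrt{\nu_j}\,R_i^p\,\frac{p!}{(q_j+l)!}\,\mu^{k_j-l}P_{j,l}(\zeta)\,(\sigma_j)_+^{q_j+l}.$$

(i) Here $\kappa_i\le\sigma_i\le\kappa_i+2\eta$. Hence $K\sigma_i/q_i\le1/4$ and $(q_i+l)/\sigma_i\le(1+l)p$. The product rule and (b) give

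$$\|\nabla^j\psi_{i,l}\|\le4^{-l}\big((K+1+l)p\big)^j|\psi_{i,0}|,\qquad j=0,1,2 .$$

The case $j=0$ yields $|\psi_i|\ge\frac23|\psi_{i,0}|>0$. Summing over $l$ proves (i). With $E_i=\sqrt{\nu_i}\,(p!/q_i!)\,\mu^{k_i}|P_{i,0}(\omega)|$, we also obtain

$$a_i\ge\tfrac23E_iR_i^p\kappa_i^{q_i}.\tag{6}$$

(ii) We may assume $\sigma_j\ge0$. Put $\xi=u_j-u_i+3\eta$, so that $h/(2n^2)\le|\xi|\le6$ and $\sigma_j+\eta\le\kappa_j+\xi$. We use (b) together with

$$\sigma_j\le7,\qquad(q_j+l)!\ge q_j!\,l!,\qquad\sigma_j^{q_j-1}\le(\sigma_j+\eta)^{q_j}/\eta .$$

These give $|\psi_j|+|\nabla\psi_j|\le Cp\eta^{-1}e^{\eta p}E_jR_i^p(\kappa_j+\xi)^{q_j}$. By (6) for the index $j$,

$$\frac{|\psi_j|+|\nabla\psi_j|}{a_j}\le Cp\eta^{-1}e^{4\eta p}\exp\Big(-p\big[\xi-\kappa_j\log(1+\xi/\kappa_j)\big]\Big).$$

The square bracket equals $\int_0^\xi t\,(\kappa_j+t)^{-1}dt$, which is at least $\xi^2/14\ge17\eta$. This proves (ii).

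(iii) We have $\kappa_i^{q_i}\ge e^{-p}$ and $R_i\ge K^2e^5$. Thus (6) and (c) give

$$a_i\ge\sqrt{\nu_i}\,\frac{p!}{q_i!}(Ke^3)^p,\qquad|\psi_i(w)|\le e\sqrt{\nu_i}\,\frac{p!}{q_i!}K^p|w|^p .$$

The claims follow from $k_i!\le p!/q_i!\le p^p$ and $1/(Kn)\le\nu_i\le K$. $\square$

**Probability of a shell.** Let $\rho=\eta/(8A^2)$ and $\hat\psi_i=\psi_i/a_i$. For an interval $I\subset[0,\rho]$, set

$$S_i(I)=\Big\{w:\ |w-c_i|\le\frac{\eta}{2A},\ \ -\frac1p\log|\hat\psi_i(w)|\in I\Big\}.$$

**Lemma B.2.** *The Gaussian measure of $S_i(I)$ is at least $c_0\eta^d|I|$, where $c_0=c_0(d,K)>0$.*

*Proof.* The function $\varphi=-p^{-1}\log|\hat\psi_i|$ vanishes at $c_i$ and is $A$-Lipschitz on $B_i$. It satisfies $\varphi(e^{-u}w)=\varphi(w)+u$.

Let $|w|=|c_i|$ and $|w-c_i|\le\rho/A$. Then $|\varphi(w)|\le\rho$. For $u\in I-\varphi(w)\subset[-\rho,2\rho]$, the point $e^{-u}w$ is within $3A\rho$ of $c_i$, so it lies in $S_i(I)$. The Gaussian density is bounded below on $\{|w|\le2A\}$. Integration in polar coordinates completes the proof. $\square$

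## C Proofs

We first fix the shells and a good event. Lemmas C.1 and C.2 describe a shell before and after it responds. Proposition C.3 bounds the total length.

Let $C_*=C_*(d,K)$ be a constant chosen in Appendix C.1, before the constant in (3). Put

$$J=\lceil C_*n\eta^{-d-3}\log M\rceil,\qquad\Delta=\frac{\rho}{2J+2},\qquad N=\frac{c_0\eta^d\Delta m}{4},\qquad\Theta_j=e^{2jp\Delta}.$$

By (5),

$$p\Delta\ge3\log p,\qquad N\ge4\log\frac{4n(J+1)}\delta,\qquad\frac Nm\ge p^{-3}.$$

For $1\le j\le J+1$, define the shell $S_{i,j}=S_i([(2j-1)\Delta,2j\Delta])$. On it,

$$1/\Theta_j\le|\hat\psi_i|\le p^{-3}/\Theta_{j-1}.\tag{7}$$

We work on the event that every shell initially contains at least $N$ neurons of each output sign, and that

$$|w(0)|^2\le2(d+1)m,\qquad|s(0)|^2\le p^{7p}.$$

This event has probability at least $1-\delta$. By Lemma B.2 and Chernoff's bound, the first requirement fails with probability at most $2n(J+1)e^{-N/4}\le\delta/2$. The chi-square tail bounds the failure probability of the second by $e^{-m/8}$. For the third, the random signs and Lemma B.1(iii) give

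$$\mathbb E|s(0)|^2\le np^{4p}\big((d+1+2p)^p+1\big)\le p^{6p},$$

so it fails with probability at most $p^{-p}$.

Define the accumulated residuals

$$z_i(t)=\frac{a_i}{\sqrt m}\int_0^ts_i,\qquad\tau_i(t)=\frac{a_i}{\sqrt m}\int_0^t|s_i| .$$

Let $T\in(0,\infty]$ be the first time at which some $\tau_i$ equals $\Theta_J$. Note that $\Theta_J\le e^{\eta p}$.

Write $\theta_r=(w_r,v_r)$ and $\Phi_i(\theta_r)=v_r\hat\psi_i(w_r)$. The flow becomes $\dot\theta_r=-\sum_i\dot z_i\nabla\Phi_i(\theta_r)$. Let $Q_i=B_i\times\{\frac12\le|v|\le2\}$. While a neuron stays in $Q_i$ and $t\le T$, Lemma B.1(ii) gives

$$\dot\theta_r=-\dot z_i\nabla\Phi_i(\theta_r)+\pi_r,\qquad\int|\pi_r|\le2ne^{-9\eta p}\le\varepsilon:=e^{-8\eta p}.\tag{8}$$

Lemma B.1(i) and Euler's identity give, on $Q_i$,

$$\frac p{4A}|\hat\psi_i|\le|\nabla\Phi_i|\le3Ap|\hat\psi_i|,\qquad\|\nabla^2\Phi_i\|\le3(Ap)^2|\hat\psi_i|.\tag{9}$$

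**Lemma C.1.** *Let a neuron start in $S_{i,j}$, and let $t\le T$ satisfy $\tau_i(t)\le\Theta_{j-1}$. Then its path on $[0,t]$ has length less than $1/(Ap)$.*

*Proof.* Until the length reaches $1/(Ap)$, the neuron stays in $Q_i$ and $|\hat\psi_i|$ grows by a factor of at most $e$. By (7)–(9), the length is then at most $3eAp^{-2}+\varepsilon<1/(Ap)$. $\square$

**Lemma C.2.** *Let two neurons with opposite output signs start in $S_{i,j}$, and let $t\le T$ satisfy $\tau_i(t)\ge\Theta_j$. Then one of their paths on $[0,t]$ has length at least $\gamma:=\eta/(100A^3)$.*

*Proof.* Suppose that both lengths are smaller. Both neurons then stay in $Q_i$, at distance at least $\eta/(4A)$ from its boundary. By (8) and (9), each satisfies

$$\int_0^t|\dot z_i|\,|\hat\psi_i(w_r)|\le\frac{4A}p(\gamma+\varepsilon)\le\frac{8A\gamma}p.\tag{10}$$

We first show that each position is essentially a function of $z_i$. Let $\Gamma_r$ be the maximal solution, for positive and negative arguments, of

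$$\Gamma_r'=-\nabla\Phi_i(\Gamma_r),\qquad\Gamma_r(0)=\theta_r(0),$$

in the interior of $Q_i$. Put $D=|\theta_r-\Gamma_r(z_i)|$.

As long as $D\le1/(8Ap)$, the point $\Gamma_r(z_i)$ stays away from the boundary and so remains defined. The segment joining it to $\theta_r$ lies in $Q_i$, and $|\hat\psi_i|\le2|\hat\psi_i(w_r)|$ on that segment. Hence

$$\dot D\le6(Ap)^2|\dot z_i|\,|\hat\psi_i(w_r)|\,D+|\pi_r| .$$

Gronwall's inequality and (10) give $D\le\varepsilon e^{48A^3p\gamma}\le e^{-7\eta p}<1/(8Ap)$. The bound on $D$ therefore holds throughout $[0,t]$. Since $|\nabla\log|\Phi_i||\le2Ap$ on $Q_i$, it follows that

$$|\Phi_i(\theta_r)|\ge\tfrac12|\Phi_i(\Gamma_r(z_i))| .$$

The function $z\mapsto\Phi_i(\Gamma_r(z))$ decreases and has constant sign. The two neurons give opposite signs. Whatever the sign of $z_i$, one of them therefore has

$$|\Phi_i(\Gamma_r(z_i))|\ge|\Phi_i(\theta_r(0))|\ge1/\Theta_j .$$

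So at every time one of the two has $|\hat\psi_i(w_r)|\ge1/(4\Theta_j)$. Adding the two inequalities (10) gives

$$\frac14\le\frac{\tau_i(t)}{4\Theta_j}\le\frac{16A\gamma}p,$$

which is false. $\square$

**Proposition C.3.** *For almost every $t<T$,*

$$|\dot\theta|^2\ge e^{-p}\max_ia_i^2s_i^2.\tag{11}$$

*Moreover $\int_0^T|\dot\theta|\le C_1\sqrt{nm\log M}$, where $C_1$ depends only on $d$.*

*Proof.* **1. The gradient.** Let $i$ maximize $a_i|s_i|$. By Lemma C.1, the neurons that start in $S_{i,J+1}$ are still in $B_i$. By Lemma B.1(i) and (ii), each has

$$|\dot v_r|=\frac1{\sqrt m}\Big|\sum_js_j\psi_j(w_r)\Big|\ge\frac{a_i|s_i|}{\sqrt m}\big(e^{-\eta p}-ne^{-10\eta p}\big).$$

There are at least $N\ge mp^{-3}$ of them, and (11) follows.

**2. The norms.** Homogeneity gives

$$\frac d{dt}|w|^2=-2p\langle s,s+b\rangle=p\frac d{dt}|v|^2 .$$

By Lemma B.1(iii), $\int_0^T|\langle s,b\rangle|\le n\sqrt m\,\Theta_Je^{-3p}\le m/(2p)$. For $t<T$ we conclude that

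$$|w(t)|^2+2p\int_0^t|s|^2\le|w(0)|^2+m\le(2d+3)m,\qquad|v(t)|^2\le2m.\tag{12}$$

Consequently $|s_i|\le a_i(m^{-1/2}|v||w|^p+1)\le a_im^p$. We also have $s_i^2\le|s(0)|^2\le p^{7p}$. Whether $M$ equals $m$ or $p$, it follows that

$$s_i^2\le a_i^2M^{7p}.\tag{13}$$

**3. The length.** Let $U=|s|^2$, so that $\dot U=-2|\dot\theta|^2$. Let $\mathcal T$ be the set of times $t<T$ at which $U$ lies in

$$\bigcup_i\big[e^{-2p}a_i^2,\ nM^{7p}a_i^2\big].$$

This union has measure at most $10np\log M$ with respect to $dU/U$. By the Cauchy–Schwarz inequality, the monotonicity of $U$, and (12),

$$\Big(\int_{\mathcal T}|\dot\theta|\Big)^2\le\int_{\mathcal T}\frac{|\dot\theta|^2}U\cdot\int_0^TU\le5np\log M\cdot\frac{(2d+3)m}{2p}.$$

The factor $p$ cancels.

Now take $t\notin\mathcal T$ with $U>0$, and choose $i$ with $s_i^2\ge U/n$. By (13) we have $U\le nM^{7p}a_i^2$, and hence $U<e^{-2p}a_i^2$. By (11),

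$$|\dot\theta|=\frac{-\dot U}{2|\dot\theta|}\le-\frac{\sqrt n\,e^{p/2}}{a_i}\,\frac{d\sqrt U}{dt}.$$

Over the times with $U<e^{-2p}a_i^2$, the right side integrates to at most $\sqrt n\,e^{-p/2}$. Summing over $i$, the length outside $\mathcal T$ is at most $1$. $\square$

### C.1 Proof of Theorem 3.1

Suppose that $T<\infty$, and take $i$ with $\tau_i(T)=\Theta_J$. For $0\le j\le J$, let $t_j$ be the first time at which $\tau_i=\Theta_j$.

Fix $1\le j\le J$, and form $\lceil N\rceil$ disjoint pairs of opposite signs in $S_{i,j}$. By Lemmas C.1 and C.2, one neuron of each pair travels at least $\gamma-1/(Ap)\ge\gamma/2$ during $[t_{j-1},t_j]$. Summing over these neurons gives

$$\int_{t_{j-1}}^{t_j}|\dot\theta|\ge\lceil N\rceil^{-1/2}\sum_r\int_{t_{j-1}}^{t_j}|\dot\theta_r|\ge\frac{\gamma\sqrt N}2 .$$

The intervals do not overlap, so

$$\int_0^T|\dot\theta|\ge\frac{J\gamma\sqrt N}2\ge c\sqrt{\eta^{d+3}Jm}\ge c\sqrt{C_*nm\log M}.$$

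Here $c$ does not depend on $C_*$. For $C_*>(C_1/c)^2$ this contradicts Proposition C.3.

Thus $T=\infty$. By (11) and $a_i\ge e^{2p}$, we get $\dot{\mathcal L}\le-(2e^{3p}/n)\mathcal L\le-e^p\mathcal L$. $\square$

### C.2 Proof of Theorem 3.2

By Theorem 3.1, it remains to treat each of finitely many $p$. We follow the argument of [2, 3], with constants that may now depend on $d,K,n,h,\delta,p$.

The $\psi_i$ are linearly independent. Indeed, given a nontrivial combination, take the participating index $i$ with the largest $\omega\cdot x_i$. Evaluate at $w=(\omega,\,2\sigma-2\omega\cdot x_i)$ with small $\sigma>0$. The term $\psi_i$ is nonzero there, and the other participating terms vanish.

For fixed $p$, the data satisfying Assumption 2.1 form a finite union of compact sets. By continuity, $\mathbb E[\psi\psi^\top]\succeq8\lambda I$ on all of them for some $\lambda>0$. The moments of $\psi$ are also uniformly bounded.

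Let $\Psi=m^{-1/2}(\psi_i(w_r))_{r,i}$. For all large $m$, Chebyshev's inequality and the Gaussian tail give, with probability at least $1-\delta$,

$$\sigma_{\min}(\Psi(0))\ge2\sqrt\lambda,\qquad|s(0)|\le C,\qquad\max_r|w_r(0)|\le\log m .$$

While $\sigma_{\min}(\Psi)\ge\sqrt\lambda$, we have $|\dot\theta|\ge|\Psi s|\ge\sqrt\lambda|s|$. Then $\frac d{dt}|s|\le-\sqrt\lambda|\dot\theta|$, so the length is at most $C/\sqrt\lambda$. This implies

$$\|\Psi-\Psi(0)\|\le Cm^{-1/2}(\log m)^{p-1}<\sqrt\lambda$$

for large $m$. The singular value bound therefore persists, and $\dot{\mathcal L}\le-2\lambda\mathcal L$. $\square$

### C.3 Proof of Theorem 4.1

Here $i$ ranges over the interior points. We first study the equation that a neuron of $\phi_{k-1}$ obeys in the limit.

**Lemma C.4.** *Let the $x_i$ be distinct, with $|x_i|\le1/5$. For almost every initial value, the solution of*

$$\dot w=-2d\sum_i(w\cdot y_i)_+^3\,y_i\tag{14}$$

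*converges to a point $w^\infty$ with $w^\infty\cdot y_i<0$ for all but at most one $i$. An exceptional $x_i$ is a vertex of the convex hull.*

*Proof.* Equation (14) is the gradient flow of a convex function that attains its minimum. The solution therefore converges to a minimizer, so $w^\infty\cdot y_i\le0$ for all $i$. Let $I=\{i:w^\infty\cdot y_i=0\}$. If $I=\{i\}$, then $x_i$ is not a convex combination of the other points. It remains to exclude $|I|\ge2$.

For large $t$ only the indices in $I$ contribute. Thus $w-w^\infty$ solves (14) with the sum restricted to $I$. Integrating from $t$ to $\infty$ shows that it lies in the cone spanned by these $y_i$. Either it vanishes, or

$$w-w^\infty=\varrho\,(\xi,\tfrac12),\qquad|\xi|\le\tfrac15,\qquad0<\varrho\downarrow0 .$$

In the time variable $-\log\varrho$, the equation reads $\xi'=\xi-\bar x(\xi)$. Here $\bar x(\xi)$ is the average of the $x_i$, $i\in I$, with weights proportional to $(\xi\cdot x_i+\frac14)^3$.

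The Jacobian of $\bar x$ is the covariance of $x_i$ and $3x_i/(\xi\cdot x_i+\frac14)$ under these weights. On the ball $|\xi|\le\frac15$ its norm is at most $\frac{3/25}{21/100}=\frac47$. Distinct solutions in that ball thus separate exponentially. So at most one point $\xi_I$ has its whole forward orbit in the ball.

For all large $t$, it follows that $w(t)$ lies in $\{y_i:i\in I\}^\perp+\mathbb R(\xi_I,\frac12)$, where the last summand is omitted if $\xi_I$ does not exist. When $|I|\ge2$, this subspace is proper. The time-$t$ maps of (14) are local diffeomorphisms, so its preimages are null sets. Take the union over $I$ and over integer times. $\square$

*Proof of Theorem 4.1.* **1. Decoupling.** Call a network dead if $w_{\ell,r}\cdot y_i<0$ for all $r$ and $i$. A dead network with $\ell\ge1$ has zero gradient and stays dead. Initially the networks are dead independently, with a probability $\pi>0$ that does not depend on $\ell$ or $k$.

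Fix an integer $H$, and condition on the hidden weights of the last $H+1$ networks. Indexed from the last network, their law does not depend on $k$. With probability $1-(1-\pi)^H$, some network $\ell_0\in[k-1-H,k-2]$ is dead and all the $w_{k-1,r}(0)$ satisfy Lemma C.4.

We fix such weights and show that the conclusion holds with conditional probability tending to one. Fatou's lemma and the limit $H\to\infty$ then finish the proof. From now on, $w$ and $\theta$ refer only to the networks $\ell>\ell_0$, which evolve independently of the others.

**2. Rescaling.** Let $D=|I_{k-1}|$. Since $d\ge2$, we have $D\to\infty$, and $|I_\ell|/D\to1$ for $\ell\ge\ell_0$. Let $V_\ell$ be the matrix with columns $D^{-1/2}v_{\ell,r}$. Define $W_{\ell,\beta}\in\mathbb R^{I_{\ell-1}\times2m}$ by letting its row $\alpha$ be row $\alpha$ of $V_{\ell-1}$ followed by row $\alpha+e_\beta$ of $V_\ell$.

With $\sigma_{\ell,r,i}=(w_{\ell,r}\cdot y_i)_+$, put

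$$Z_{\ell,\beta,i}=\Big(\big(2(w_{\ell-1,r})_\beta\,\sigma_{\ell-1,r,i}\big)_r,\ \big(-\sigma_{\ell,r,i}^2\big)_r\Big),$$

$$U_i=2\sum_{r,\beta}(V_{k-1})_{(k-1)e_\beta,r}\,(w_{k-1,r})_\beta\,\sigma_{k-1,r,i}.$$

After multiplying time by $D/(mn_o)$, the original parameters $\theta$ follow the GF of

$$F=\frac12\sum_{\ell>\ell_0}\sum_{\beta,i}|W_{\ell,\beta}Z_{\ell,\beta,i}|^2+\frac12\sum_i\Big(U_i-\sqrt{m/D}\,f(x_i)\Big)^2 .$$

**3. Bounded times.** Fix $t_1$. Since $F(0)=O(1)$, the bound (2) shows that $\theta$ moves by $O(1)$ on $[0,t_1]$. Hence each $V_\ell$ moves by $O(D^{-1/2})$.

The initial entries of each $W_{\ell,\beta}$ are independent and equal to $\pm D^{-1/2}$. By the law of large numbers, $W_{\ell,\beta}^\top W_{\ell,\beta}\to I$ in probability, uniformly on $[0,t_1]$. Also $U$ and $\nabla_wU$ tend to zero there. So each $w_{k-1,r}$ satisfies (14) up to an error $o(1)$. By Gronwall's inequality, it converges on $[0,t_1]$ to the solution of (14).

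The network outputs are homogeneous of degree two in $w$, which gives

$$\frac d{dt}|w|^2\le-4F+\frac{2m}D\sum_if(x_i)^2 .$$

As $F$ decreases, we obtain

$$F(t_1)\le\frac{|w(0)|^2}{4t_1}+o(1).\tag{15}$$

**4. A trapping region.** Let $w_r^\infty$ be the limits given by Lemma C.4. Choose $\rho_0>0$ so that all the strict inequalities $w_r^\infty\cdot y_i<0$ persist within distance $\rho_0$. Let $\mathcal R$ be the region in which

$$|w_{k-1,r}-w_r^\infty|<\rho_0,\qquad\|W_{\ell,\beta}^\top W_{\ell,\beta}-I\|<\frac1{4\sqrt{n_o}}\qquad\text{for all }r,\ell,\beta .$$

In $\mathcal R$, we have $U_i=0$ unless $x_i$ is a vertex, and at vertices $f(x_i)=0$. Hence $F$ equals a nonnegative constant plus

$$F_0=\tfrac12\sum|W_{\ell,\beta}Z_{\ell,\beta,i}|^2+\tfrac12|U|^2 .$$

Put $\bar\sigma_{\ell,r}=\max_i\sigma_{\ell,r,i}$. Let $\mathcal D$ be the derivative in the direction that raises the last coordinate of each $w_{\ell,r}$ at rate $2\bar\sigma_{\ell,r}$. Then $\mathcal D\sigma_{\ell,r,i}\in[0,\bar\sigma_{\ell,r}]$, with the value $\bar\sigma_{\ell,r}$ when $\sigma_{\ell,r,i}>0$. For the collection $Z$ of all the $Z_{\ell,\beta,i}$, this gives

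$$\langle Z,\mathcal DZ\rangle\ge|Z|^2,\qquad|\mathcal DZ|\le2\sqrt{n_o}\,|Z| .$$

In $\mathcal R$, each neuron of $\phi_{k-1}$ has a nonnegative pre-activation at one point at most, so $\mathcal DU=U$. Therefore

$$\mathcal DF_0\ge\tfrac12|Z|^2+|U|^2\ge\tfrac12F_0 .$$

Moreover $\sum\bar\sigma_{\ell,r}^4\le|Z|^2\le3F_0$, so the direction has norm at most $CF_0^{1/4}$. It follows that

$$|\dot\theta|\ge cF_0^{3/4},\qquad\text{and hence}\qquad-\frac d{dt}F_0^{1/4}\ge\frac c4|\dot\theta| .$$

These constants depend only on $H$ and $m$. While the flow stays in $\mathcal R$, its length after time $t_1$ is thus at most $C_2F(t_1)^{1/4}$, where $C_2=4/c$.

**5. Conclusion.** Choose $t_1$, independently of $k$, so that the solutions of (14) are within $\rho_0/4$ of their limits at time $t_1$, and so that $C_2(|w(0)|^2/t_1)^{1/4}\le\rho_0/4$.

By Step 3, with probability tending to one, the flow is in $\mathcal R$ at time $t_1$, with every $w_{k-1,r}$ within $\rho_0/2$ of $w_r^\infty$. By (15) and Step 4, its further length in $\mathcal R$ is at most $\rho_0/4$. Over such a length the matrices $W_{\ell,\beta}$ change by $O(D^{-1/2})$. So the flow never leaves $\mathcal R$.

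In $\mathcal R$, the PDE residual equals $-f(x_i)$ at every point where $f(x_i)\ne0$. The asserted bound therefore holds after $t_1$. Since the loss is nonincreasing, it holds at all times. $\square$
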